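\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Lap}{Lap}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{note}{Note}

\title{\Large A Short Proof for Differentially Private Euclidean Distance Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stausholm (PODS 2021) showed that a sparse Johnson-Lindenstrauss transform followed by Laplace noise is an efficient, $\varepsilon$-differentially private sketch from which squared Euclidean distances can be estimated without bias and with low variance. Most of that proof consists of two separate fourth-moment calculations, one for the transform and one for the noise. We replace both by one identity for the sum of two independent random vectors. The identity applies because the columns of the transform, like the noise vectors, have mean zero and covariance proportional to the identity. The resulting proof is self-contained, gives the variance exactly, and never considers a hash collision. We also resolve a factor of two between the estimator as stated and the noise used in the original proof.
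\end{abstract}

\section{Introduction}
The Johnson-Lindenstrauss (JL) Lemma \cite{JL} provides a random $k\times d$ matrix $S$, with $k=\Theta(\alpha^{-2}\log(1/\beta))$, under which the squared length of a fixed vector changes by a factor $1\pm\alpha$, except with probability $\beta$. Two parties who share $S$ and hold vectors $x$ and $y$ can therefore approximate $\Vert x-y\Vert_2^2$ by publishing $Sx$ and $Sy$. When the vectors are sensitive, they publish $Sx+\eta$ and $Sy+\mu$ instead, where the noise vectors $\eta$ and $\mu$ are large enough to ensure differential privacy \cite{DMNS}. The estimate now has two sources of error, the matrix and the noise. We show that it is easier to analyze them together than one at a time.

\subsection{Differentially Private Random Projections}
Kenthapadi et al.~\cite{KKMM} analyzed such a sketch with a Gaussian matrix and Gaussian noise. Stausholm \cite{Sta} obtained pure differential privacy and faster updates by using Laplace noise and the Sparser JL Transform (SJLT) of Kane \& Nelson \cite{KN}. The main result of \cite{Sta} reads as follows. The \emph{sparsity} of a matrix is its number of non-zero entries per column.

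\begin{theorem}[{\cite[Theorem 3]{Sta}}]
\label{thm:main}
Let $0<\alpha,\beta<1/2$, let $\varepsilon>0$ and let $d$ be a positive integer. There are a random $k\times d$ matrix $S$, with $k=\Theta(\alpha^{-2}\log(1/\beta))$ and sparsity $s=O(\alpha^{-1}\log(1/\beta))$, and a distribution $\mathcal D$ on $\mathbb R$, such that the following hold for all $x,y\in\mathbb R^d$. Here $\eta,\mu\sim\mathcal D^k$ and
\[
\hat E:=\Vert(Sx+\eta)-(Sy+\mu)\Vert_2^2-\frac{2ks}{\varepsilon^2}.
\]
\begin{enumerate}
\item $\E[\hat E]=\Vert x-y\Vert_2^2$.
\item $\Var[\hat E]\le\frac2k\Vert x-y\Vert_2^4+O\left(\frac{s}{\varepsilon^2}\Vert x-y\Vert_2^2+\frac{s^2}{\varepsilon^4}k\right)$.
\item Releasing $(S,Sx+\eta)$ is $\varepsilon$-differentially private.
\item A stream update to one coordinate of $x$ can be applied to the sketch in time $O(s)$.
\item Computing $Sx+\eta$ takes time $O(s\Vert x\Vert_0+k)$, and computing $\hat E$ from two sketches takes time $O(k)$.
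\end{enumerate}
\end{theorem}

\begin{note}
\label{note:constant}
The proof in \cite[Section 6.2.3]{Sta} takes $\mathcal D=\Lap(\sqrt s/\varepsilon)$, which has variance $2s/\varepsilon^2$. With this noise one must subtract $4ks/\varepsilon^2$, not $2ks/\varepsilon^2$, to remove the bias. We prove both versions: the original sketch with the corrected constant, and Theorem \ref{thm:main} exactly as stated.
\end{note}

\subsection{New Contributions}
Our contribution is a simpler proof. It establishes Theorem \ref{thm:main} in the following explicit form.

\begin{theorem}
\label{thm:explicit}
Theorem \ref{thm:main} holds with $\mathcal D=\Lap(\sqrt{s/2}/\varepsilon)$ and, for $z=x-y$,
\[
\Var[\hat E]=\frac2k\left(\Vert z\Vert_2^4-\Vert z\Vert_4^4\right)+\frac{8s}{\varepsilon^2}\Vert z\Vert_2^2+\frac{14s^2}{\varepsilon^4}k.
\]
\end{theorem}

The idea is to regard the noise vectors as two more columns. If $S_1,\dots,S_d$ are the columns of $S$, the difference of the two sketches is
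\begin{equation}
\label{eq:W}
W:=(Sx+\eta)-(Sy+\mu)=z_1S_1+\dots+z_dS_d+\eta-\mu.
\end{equation}
The $d+2$ summands are independent and isotropic. For such vectors, the quantities
\[
\E\left[\Vert X\Vert_2^2\right]\qquad\text{and}\qquad\Var\left[\Vert X\Vert_2^2\right]-\frac2k\E\left[\Vert X\Vert_2^2\right]^2
\]
are both additive, so we only have to evaluate them on one column and one noise vector. This is immediate, since a column has constant length and a noise vector has independent coordinates.

Section \ref{sec:technical} contains the entire variance analysis. Section \ref{sec:sjlt} applies it to the SJLT, and Section \ref{sec:comparison} compares the argument with earlier ones.

\section{Related Work}
\subsection{Sparse Transforms}
The variance of a sketch built from random signs was analyzed by Alon et al.~\cite{AMS}. Thorup \& Zhang \cite{TZ} treat second moment estimation with the CountSketch of Charikar et al.~\cite{CCF}, which has sparsity one. The block construction of Kane \& Nelson \cite{KN} stacks independent CountSketches. Cohen et al.~\cite{CJN} simplified the proof of its JL tail bound. The view of a JL matrix as a list of independent unit vectors also appears in Li \cite{Li}, who uses it to derive non-private tail bounds.

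\subsection{Private Sketches}
Kenthapadi et al.~\cite[Theorem 2]{KKMM} split the noisy squared distance into a projection term, a noise term and a cross term, and show that the three are uncorrelated. Dhaliwal et al.~\cite{DSPB} use the same split for a Gaussian matrix with Laplace noise. Our Lemma \ref{lem:add} is this split, in a form that can be iterated. Pagh \& Thorup \cite{PT} analyze a private CountSketch for the different task of estimating individual coordinates.

\subsection{Fourth Cumulants}
The additivity we use is classical. The quantity $\kappa$ of Definition \ref{def:iso} is a trace of the fourth cumulant tensor, and equals a rescaled excess kurtosis in the sense of Mardia \cite{Mar}. The same calculation is folklore for the fourth moment of a random flight. We give a direct proof that requires no knowledge of cumulants.

\section{Preliminaries}
\subsection{Notation}
We write $S_j$ for column $j$ of $S$ and $\Vert x\Vert_0$ for the number of non-zero entries of $x$. The distribution $\Lap(b)$ has density $e^{-|u|/b}/(2b)$, mean $0$, second moment $2b^2$ and fourth moment $24b^4$. The matrix and the $2k$ noise coordinates are always drawn independently of each other and of the inputs.

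\subsection{Differential Privacy}
\begin{definition}[Differential Privacy \cite{DMNS}]
A randomized map $\mathcal M$ on $\mathbb R^d$ is \emph{$\varepsilon$-differentially private} if $\Pr[\mathcal M(x)\in B]\le e^\varepsilon\Pr[\mathcal M(y)\in B]$ for every measurable set $B$ whenever $\Vert x-y\Vert_1\le1$.
\end{definition}

\begin{lemma}[Laplace Mechanism \cite{DMNS}]
\label{lem:laplace}
Suppose that $\Vert S_j\Vert_1\le\varepsilon b$ for every $j$ and every outcome of $S$, and let $\eta\sim\Lap(b)^k$. Then $x\mapsto(S,Sx+\eta)$ is $\varepsilon$-differentially private.
\end{lemma}
\begin{proof}
Fix $S$ and let $\Vert x-y\Vert_1\le1$, so that $\Vert Sx-Sy\Vert_1\le\varepsilon b$. At any point $u$, the densities of $Sx+\eta$ and $Sy+\eta$ have ratio $\exp\big((\Vert u-Sy\Vert_1-\Vert u-Sx\Vert_1)/b\big)\le e^\varepsilon$. Integrate over $\{u:(S,u)\in B\}$ and average over $S$.
\end{proof}

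\subsection{Isotropic Vectors}
\begin{definition}[Isotropy]
\label{def:iso}
A random vector $X\in\mathbb R^k$ with finite fourth moments is \emph{isotropic} if $\E[X]=0$ and $\E[XX^\top]$ is a multiple of the identity $I$. We write
\[
m(X):=\E\left[\Vert X\Vert_2^2\right],\qquad\kappa(X):=\Var\left[\Vert X\Vert_2^2\right]-\frac2k\,m(X)^2.
\]
\end{definition}
Taking the trace shows that $\E[XX^\top]=\frac{m(X)}{k}I$ for isotropic $X$.

\section{Technical Results}
\label{sec:technical}
\begin{lemma}
\label{lem:add}
If $X,Y\in\mathbb R^k$ are independent and isotropic, then $X+Y$ is isotropic and
\[
m(X+Y)=m(X)+m(Y),\qquad\kappa(X+Y)=\kappa(X)+\kappa(Y).
\]
\end{lemma}
\begin{proof}
Means and covariance matrices of independent vectors add, so $X+Y$ is isotropic and $m$ is additive. The three terms of
\[
\Vert X+Y\Vert_2^2=\Vert X\Vert_2^2+\Vert Y\Vert_2^2+2\langle X,Y\rangle
\]
are pairwise uncorrelated: the first two are independent, and the third has conditional mean zero both given $X$ and given $Y$. Since $\E[\langle X,Y\rangle^2]=\E\big[X^\top\E[YY^\top]X\big]=m(X)m(Y)/k$, we get
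\[
\Var\left[\Vert X+Y\Vert_2^2\right]=\Var\left[\Vert X\Vert_2^2\right]+\Var\left[\Vert Y\Vert_2^2\right]+\frac4k\,m(X)m(Y).
\]
Now subtract $\frac2k(m(X)+m(Y))^2$ from both sides.
\end{proof}

\begin{lemma}
\label{lem:estimator}
Let the columns of $S$ be independent, isotropic and of Euclidean length $1$, and let $\eta,\mu\sim\Lap(b)^k$. Then the vector $W$ in (\ref{eq:W}) satisfies
\begin{enumerate}
\item $\E\left[\Vert W\Vert_2^2\right]=\Vert z\Vert_2^2+4kb^2$,
\item $\Var\left[\Vert W\Vert_2^2\right]=\frac2k\left(\Vert z\Vert_2^4-\Vert z\Vert_4^4\right)+16b^2\Vert z\Vert_2^2+56kb^4$.
\end{enumerate}
\end{lemma}
\begin{proof}
The summands in (\ref{eq:W}) are independent and isotropic. The summand $z_jS_j$ has constant length, so it has $m=z_j^2$ and $\kappa=-\frac2kz_j^4$. Each of $\eta$ and $-\mu$ has $m=2kb^2$ and $\kappa=k(24b^4-4b^4)-8kb^4=12kb^4$. Adding the summands one at a time, Lemma \ref{lem:add} gives $m(W)=\Vert z\Vert_2^2+4kb^2$ and
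\[
\Var\left[\Vert W\Vert_2^2\right]=\frac2k\,m(W)^2+\kappa(W)=\frac2k\left(\Vert z\Vert_2^2+4kb^2\right)^2-\frac2k\Vert z\Vert_4^4+24kb^4.
\]
Expanding the square finishes the proof.
\end{proof}

\section{Private Sparser Johnson-Lindenstrauss Transform}
\label{sec:sjlt}
\subsection{Description of the (non-private) SJLT}
We recall the block construction of \cite{KN}. Fix any integers
\[
t=\Theta(\alpha^{-1}\log(1/\beta))\qquad\text{and}\qquad k=\Theta(\alpha^{-2}\log(1/\beta))
\]
with $t\mid k$, and divide the $k$ rows into $t$ blocks of $k/t$ consecutive rows. In each block, each column of the $k\times d$ matrix $A$ has a single non-zero entry $\pm1/\sqrt t$. All positions and signs are uniform and independent.

\begin{lemma}
\label{lem:columns}
The columns of $A$ are independent and isotropic, with $\Vert A_j\Vert_2=1$ and $\Vert A_j\Vert_1=\sqrt t$.
\end{lemma}
\begin{proof}
Independence and the two norms hold by construction. The random signs make the coordinates of a column centered and uncorrelated. Each coordinate is non-zero with probability $t/k$, so its variance is $1/k$.
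\end{proof}

\subsection{Private SJLT}
Apply Lemmas \ref{lem:laplace} and \ref{lem:estimator} with $S=A$ and $b=\sqrt t/\varepsilon$. This is the sketch of \cite{Sta}, and we obtain items 1--3 of Theorem \ref{thm:main} for it, with $s=t$ and the corrected constant $4kb^2=4ks/\varepsilon^2$ of Note \ref{note:constant}.

\subsubsection{The Stated Constant}
\label{sec:constant}
If sparsity is read as an upper bound, putting $s=2t$ already turns $4kt/\varepsilon^2$ into $2ks/\varepsilon^2$. To get this constant with \emph{exactly} $s$ non-zero entries per column, we make a fixed change of basis.

Let $J$ be the $16\times16$ all-ones matrix and let $R=I-J/8$. The matrix $R$ is symmetric with $R^2=I$, so it is orthogonal. It has no zero entry, and its columns have $\ell_1$-norm $\frac78+\frac{15}8=\frac{11}4<\sqrt8$. Round $k$ up to a multiple of $16t$, which does not change its order. Let $Q$ be block diagonal with $k/16$ copies of $R$, and put
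\[
S:=QA,\qquad s:=16t.
\]
As $Q$ is fixed and orthogonal, the columns of $S$ are still independent isotropic unit vectors. The $t$ non-zero entries of $A_j$ meet different copies of $R$. Hence $S_j$ has exactly $s$ non-zero entries, and $\Vert S_j\Vert_1=\frac{11}4\sqrt t<\sqrt{s/2}$.

\subsubsection{Efficiency}
\label{sec:efficiency}
As in \cite{Sta}, an arithmetic operation or a noise sample takes constant time. We store $x$ and each column of the public matrix as a list of non-zero entries. The sketch is initialized to $\eta$ in time $O(k)$. Increasing $x_j$ by $v$ adds $vS_j$ to the sketch, in time $O(s)$. One such update for each non-zero entry of $x$ produces $Sx+\eta$ in total time $O(s\Vert x\Vert_0+k)$. The estimate is a sum of $k$ squares minus a constant, and takes time $O(k)$. This applies to both $S=A$ and $S=QA$.

\subsubsection{Summing Up}
\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:explicit}]
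Take $S=QA$, $s=16t$ and $\mathcal D=\Lap(b)$ with $b=\sqrt{s/2}/\varepsilon$. Then $4kb^2=2ks/\varepsilon^2$, so $\hat E=\Vert W\Vert_2^2-4kb^2$. Lemma \ref{lem:estimator} gives item 1 and the variance formula of Theorem \ref{thm:explicit}, which implies item 2. Since $\Vert S_j\Vert_1\le\varepsilon b$, Lemma \ref{lem:laplace} gives item 3. Items 4 and 5 were shown in Section \ref{sec:efficiency}.
\end{proof}

\begin{note}
The JL tail bound is not among the conclusions of Theorem \ref{thm:main}, and we have not used it. It remains available, just as in \cite{Sta}. Kane \& Nelson \cite[Theorem 13]{KN} show that, for suitable $t$ and $k$ of the orders above, every fixed $x$ satisfies $\big|\Vert Ax\Vert_2^2-\Vert x\Vert_2^2\big|\le\alpha\Vert x\Vert_2^2$ with probability at least $1-\beta$. Their moment bound \cite[Eq.~(21)]{KN} decreases with $k$, so $k$ may be rounded up. Our proof allows these parameters, and $\Vert QAx\Vert_2=\Vert Ax\Vert_2$.
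\end{note}

\begin{note}
The first two moments of $\Vert W\Vert_2^2$ are sums of expectations that each involve at most four columns. Lemma \ref{lem:estimator} therefore remains true when the columns are only $4$-wise independent. In particular, the positions and signs may be given by hash functions, as in \cite{Sta}, provided that these are at least $4$-wise independent.
\end{note}

\section{Comparison}
\label{sec:comparison}
Our arguments for privacy and running time are the standard ones, also used in \cite{Sta}. The simplification lies in the mean and variance, where the original proof does its work in three parts:
\begin{itemize}
\item Lemma 3 of \cite{Sta} finds the contribution of the noise by expanding $\E[\Vert W\Vert_2^4]$ over pairs of output coordinates.
\item Lemma 9 computes $\E[\Vert Az\Vert_2^2]$ by summing over blocks, buckets and pairs of input coordinates.
\item Lemma 10 computes $\Var[\Vert Az\Vert_2^2]$ from a five-case table of products of hash indicators and three further claims, with sums over as many as eight indices.
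\end{itemize}
Lemmas \ref{lem:add}--\ref{lem:columns} replace all three parts. The variance they give agrees with the one obtained by combining the calculations in Appendices A and D of \cite{Sta}.

The shortest alternative that we know how to assemble from the literature also has three steps. One separates the noise from the projection with the three-term split of \cite{KKMM}, finds the mean and variance of a single CountSketch by an expansion over signs and collisions \cite{CCF,TZ}, and averages over the $t$ blocks. Our proof needs only the first of these steps, because the split that removes a noise vector also removes a column. The other two are replaced by the covariance of a single column, which is Lemma \ref{lem:columns}.

Since the blocks play no role in Section \ref{sec:technical}, other transforms need no new calculation. For instance, the proof of Lemma \ref{lem:columns} applies word for word to the graph construction of \cite{KN}, in which each column is supported on a uniformly random set of $t$ rows. That construction therefore has exactly the same variance and the same privacy guarantee.

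\end{document}
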